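# Calibrating Bonferroni Adjustments by the Sample Variance under Joint Normality and Arbitrary Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When test statistics are jointly normal and exchangeable, their sample variance can be used to lower Bonferroni's critical value. This paper asks whether that adjustment survives when the statistics are only stationary. With no condition on the autocorrelations or the means, we prove that adding a vanishing margin gives strong asymptotic control of the family-wise error rate. Any margin of larger order than $1/\sqrt{\ln n}$ suffices, and no margin of smaller order does. The proof rests on a sharp determinant inequality for Toeplitz matrices. It implies that each coordinate of a stationary normal vector is sub-Gaussian relative to the observed mean square of that vector.

*key words*: Bonferroni's correction, Stationary normal sequences, Studentized maximum, Self-normalization, Toeplitz determinants.

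## 1 Introduction

Bonferroni's correction controls the family-wise error rate (FWER) under any dependence, at the price of a critical value that can be far too large. For equicorrelated normal statistics, Gupta et al. (1973) computed the exact critical value as a function of the common correlation $\rho$. Hiltunen and Rho (2026) made this usable by estimating $\rho$ with one minus the sample variance of the statistics, an estimator due to Follmann and Proschan (2012). Their guarantee concerns the global null and a fixed $\rho\in(0,1)$. Datta and Dey (2025) obtain a similar one-sided guarantee with another estimator, and they also treat known block structures.

In this paper, we ask whether the sample variance can still be trusted when exchangeability is weakened to stationarity, as is natural for tests ordered in time or along a chromosome. The correlations may be negative, periodic or non-decaying, and they may change with the number of tests $n$. There is then no common correlation to estimate, and the sample variance need not concentrate. We show that it nevertheless bounds the maximum almost as well as it does under independence.

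The closest earlier result is that of McCormick (1980). For a fixed nondegenerate stationary normal sequence whose correlations satisfy $n^{-1}\ln n\sum_{k\le n}|r_k-r_n|\to0$, he showed that the studentized maximum has the same Gumbel limit as in the independent case. Mittal and Ylvisaker (1975) and Li and Muirhead (2026) study the unstudentized maximum under strong correlation. We give upper bounds rather than a limit law, but they have McCormick's centering and scale and hold uniformly over all stationary covariances. To our knowledge, no such uniform bound was known.

Our main tool bounds the error of estimating one coordinate of a stationary signal in white noise by a log-determinant. One ingredient, comparing such errors by shifting the observation window, appears in Avron et al. (2019, Theorem 13). Their bound from this argument involves a trace and deteriorates near the ends of the window. We add a reflection argument that gives the sharp determinant bound at every position.

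Section 2 states the results, Section 3 gives examples, and Section 4 lists what remains open. Appendix A contains the proofs, and Appendix B gives some critical values.

## 2 Method

Let $X=\mu+\varepsilon$, where $\mu\in\mathbb R^n$, $\varepsilon\sim N(0,\Sigma)$ and $n\ge2$. We test $H_i:\mu_i=0$ against two-sided alternatives.

**Assumption 1.** $\Sigma_{ij}$ depends only on $|i-j|$.

The matrix $\Sigma$ is unknown and may be singular. Throughout, $Z,Z_0,Z_1,\dots$ are independent standard normal variables, $\bar\Phi(t)=P(Z>t)$, and $b_n$ solves $n\bar\Phi(b_n)=1$. Thus $b_n\sim\sqrt{2\ln n}$.

For $\rho\in[0,1]$, let $c_\alpha(\rho)$ be the $1-\alpha$ quantile of $\max_{1\le i\le n}|\sqrt\rho Z_0+\sqrt{1-\rho}Z_i|$. With $s_n^2=(n-1)^{-1}\sum_i(X_i-\bar X)^2$, put
$$\widehat\rho=(1-s_n^2)_+ .\tag{MOM}$$
For standardized statistics and a margin $\delta_n\ge0$, we consider the rule
$$\text{reject }H_i\quad\text{if}\quad |X_i|>c_\alpha(\widehat\rho)+\delta_n.\tag{GNP+}$$
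The choice $\delta_n=0$ is the GNP\*-MOM method of Hiltunen and Rho (2026).

The first three theorems do not require the variance to be known. Theorem 1 is the basic inequality.

**Theorem 1.** *Under Assumption 1, let $V=n^{-1}\sum_j\varepsilon_j^2$. For every $i$ and every real $\lambda$,*
$$E\exp\left(\lambda\varepsilon_i-\tfrac12\lambda^2V\right)\le1 .$$
*Moreover, $P(|\varepsilon_i|>t\sqrt V)\le t\,e^{-(t^2-1)/2}$ for $t\ge1$.*

The first inequality is the condition on which de la Peña et al. (2004) base their theory of self-normalization. It usually comes from a martingale or from conditional symmetry, whereas here it comes from stationarity. Expanding at $\lambda=0$ shows that $\frac12$ cannot be reduced for any $\Sigma\ne0$.

The estimator (MOM) uses centered statistics, and centering destroys stationarity. Write
$$R_i=\varepsilon_i-\bar\varepsilon,\qquad S^2=\frac1n\sum_jR_j^2,\qquad \tau^2=E[S^2].$$
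Theorem 2 shows that centering costs only a constant factor in the bound for the maximum.

**Theorem 2.** *Under Assumption 1, for every $t\ge1$,*
$$P\Big(\max_i|R_i|>tS\Big)\le7nt\,e^{-t^2/2}.$$

When the means are equal, $S\le s_n$. Theorem 2 therefore gives a version of the outlier test of Grubbs (1950) that is valid at every $n$ under every stationary normal law.

Strong FWER control needs more, because nonzero means can cancel part of the noise and make $s_n$ smaller than $S$. Theorem 3 allows arbitrary means.

**Theorem 3.** *For every $\eta>0$ there is $\gamma\in(0,1)$, depending only on $\eta$, with the following property. For all $n$, all $\mu$, all $\Sigma$ satisfying Assumption 1, and all $t$ with $n\bar\Phi(t)\le\gamma$,*
$$P\Big(\max_i|R_i|>t\min(s_n,\tau)\Big)\le\eta .$$

In particular, $\max_i|R_i|\le s_n\{b_n+O_P(1/b_n)\}$ uniformly in $\mu$ and $\Sigma$. Independent statistics with equal means attain this bound, so both its centering and its scale are optimal. Theorem 4 is our main result.

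**Theorem 4.** *Fix $\alpha\in(0,1)$, and let $\mathcal S_n$ be the set of correlation matrices satisfying Assumption 1.*

*(a) If $\delta_n\sqrt{\ln n}\to\infty$, then*
$$\limsup_{n\to\infty}\ \sup_{\Sigma\in\mathcal S_n}\ \sup_{\mu\in\mathbb R^n}P\Big(\max_i|X_i-\mu_i|>c_\alpha(\widehat\rho)+\delta_n\Big)\le\alpha .$$
*Hence (GNP+) asymptotically controls the FWER in the strong sense, uniformly over $\mathcal S_n$.*

*(b) If $\delta_n\sqrt{\ln n}\to0$, there are $\Sigma_n\in\mathcal S_n$ with nonnegative entries for which the FWER of (GNP+) at $\mu=0$ converges to a limit greater than $\alpha$.*

Part (a) also provides simultaneous confidence intervals for all the means. Part (b) includes $\delta_n=0$, so the unmodified method is not uniformly valid under stationarity.

For statistics that are stationary on a circle or a torus there is no boundary, and an exact result is available. It follows by reduction to a theorem of Bakirov and Székely (2006).

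**Theorem 5.** *Let $n\ge3$, $\mu=0$ and $\alpha/n\le0.08$. In place of Assumption 1, suppose that $\Sigma$ is invariant under a transitive group of permutations of the indices. If $q$ is the upper $\alpha/(2n)$ point of Student's $t_{n-2}$ distribution, then*
$$P\left(\max_i|X_i-\bar X|>\frac{n-1}{\sqrt n}\,\frac{q}{\sqrt{n-2+q^2}}\;s_n\right)\le\alpha .$$

This is the usual critical value of Grubbs' test for independent observations.

## 3 Example Studies

The three examples below are analytic, and no simulations are used. The maximum defining $c_\alpha(\rho)$ differs from $\sqrt\rho|Z_0|+\sqrt{1-\rho}\,b_n$ by at most $|\max_iZ_i-b_n|+|\min_iZ_i+b_n|=o_P(1)$. Hence, uniformly in $\rho$,
$$c_\alpha(\rho)=\sqrt\rho\,\bar\Phi^{-1}(\alpha/2)+\sqrt{1-\rho}\,b_n+o(1).\tag{1}$$

The first example shows that the margin is asymptotically free under exchangeability. Fix a common correlation $\rho\in(0,1)$, take $\delta_n=\ln\ln n/\sqrt{\ln n}$, and suppose $\|\mu\|^2=o(n/\sqrt{\ln n})$. Then $s_n^2=1-\rho+o_P(1/b_n)$, so the threshold of (GNP+) is $c_\alpha(\rho)+o_P(1)$ by (1). Each hypothesis is rejected with the same probability, up to $o(1)$, as when $\rho$ is known. At $\mu=0$ the FWER tends to $\alpha$, so Theorem 4(a) holds with equality for this margin.

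The second example shows that the choice of estimator matters. Datta and Dey (2025) estimate $\rho$ by averaging $1-(X_{2j-1}-X_{2j})^2/2$. Under the exchangeable null, this estimator and (MOM) are both $\sqrt n$-consistent. Now let $\mu=0$ and $\Sigma_{ij}=\theta^{|i-j|}$ with $0<\theta<1$. The difference estimator converges to $\theta$, giving a threshold asymptotic to $\sqrt{1-\theta}\,b_n$. The maximum is asymptotic to $b_n$ (Berman, 1964). With that estimator, the FWER tends to one for every bounded margin.

The third example shows that stationarity cannot simply be dropped. Let $X_i=Z_i$ for $i\le n/\ln n$ and $X_i=Z_0$ otherwise. Then $s_n^2=O_P(1/\ln n)$, so $c_\alpha(\widehat\rho)=O_P(1)$ while the maximum diverges. The FWER again tends to one for every bounded margin. Randomly permuting these coordinates gives a stationary vector with standard normal marginals and the same FWER, so joint normality is needed as well.

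## 4 Conclusion

After a vanishing correction, the critical value designed for exchangeable statistics is asymptotically valid under every stationary normal law and every configuration of means. The critical order of that correction is $1/\sqrt{\ln n}$.

Our constants are not optimal. Theorem 2 exceeds the normal Bonferroni bound $2n\bar\Phi(t)$ by a factor of order $t^2$, and the constants in Theorem 3 are too crude to prescribe a margin at moderate $n$. We have not determined whether the critical value in Theorem 5 is asymptotically valid under Assumption 1 alone. Stationary fields on rectangles are also open, since the proof of Lemma 1 is one-dimensional.

## Appendix A: Proofs

In Lemmas 1 and 2, $T$ is a real symmetric positive semi-definite Toeplitz matrix of size $n$, and $T_m$ is its leading block of size $m$. We fix an index $i$ and put
$$a=\min(i-1,n-i),\qquad p=n-2a\ge1 .$$

**Lemma 1.** *Let $K=[T(I+T)^{-1}]_{ii}$. Then*
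$$\det(I+T)\ \ge\ \frac{(1+K)^a}{(1-K)^{n-a}}\ \ge\ e^{nK}.$$
*The first inequality is attained for every $n$, $i$ and $K\in[0,1)$.*

*Proof of Lemma 1.* Let $U\sim N(0,T)$, and let $Y$ be $U$ plus independent $N(0,I)$ noise. Reversing the indices preserves the law of $(U,Y)$, so we may assume $i=n-a$. Since $\operatorname{Cov}(U\mid Y)=T(I+T)^{-1}=I-(I+T)^{-1}$,
$$\operatorname{Var}(U_i\mid Y)=K,\qquad \operatorname{Var}(Y_i\mid Y_l,\ l\ne i)=\frac1{1-K}.$$
Suppose an index $j$ and an index set $\mathcal I$ satisfy $\mathcal I+(i-j)\subset\{1,\dots,n\}$. Shifting $j$ to $i$ preserves conditional variances, and further conditioning reduces them. Therefore
$$\operatorname{Var}(U_j\mid Y_{\mathcal I})\ge K,\qquad\text{and}\qquad \operatorname{Var}(Y_j\mid Y_{\mathcal I})\ge\frac1{1-K}\ \text{ if }j\notin\mathcal I.\tag{2}$$
Let $D_m=\ln\det(I+T_m)$ and $D_0=0$. Since $p\le i$, (2) gives
$$D_m-D_{m-1}=\ln\operatorname{Var}(Y_m\mid Y_1,\dots,Y_{m-1})\ge-\ln(1-K)\ge K,\qquad 1\le m\le p.\tag{3}$$
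This proves both inequalities if $a=0$.

For $a\ge1$, split the indices into a middle block $\mathcal M=\{a+1,\dots,n-a\}$ and two side blocks of length $a$. Let $\Gamma$ be the conditional covariance of the $2a$ side coordinates of $U$ given $Y_{\mathcal M}$. The Schur complement formula gives $D_n=D_p+\ln\det(I+\Gamma)$.

Write $\Gamma=GG'$, and split the rows of $G$ into $G_1$ and $G_2$ for the left and right blocks. Reversal preserves $\mathcal M$ and exchanges the side blocks. Hence $G_1G_1'$ and $C=G_2G_2'$ have the same eigenvalues $c_1,\dots,c_a$. By concavity of $\ln\det$,
$$\begin{aligned}D_n-D_p&=\ln\det(I+G_1'G_1+G_2'G_2)\\&\ge\tfrac12\ln\det(I+2G_1'G_1)+\tfrac12\ln\det(I+2G_2'G_2)=\sum_{j=1}^a\ln(1+2c_j).\end{aligned}\tag{4}$$

The matrix $C(I+C)^{-1}$ is the covariance of the right block of $U$ given $Y_{a+1},\dots,Y_n$. Each index $j$ in that block has $-a\le i-j\le-1$, so (2) applies to every diagonal entry. Taking the trace,
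$$\sum_{j=1}^ak_j\ge aK,\qquad k_j=\frac{c_j}{1+c_j}.\tag{5}$$
Now $\ln(1+2c_j)=f(k_j)$, where $f(k)=\ln\frac{1+k}{1-k}$ is increasing and convex on $[0,1)$, with $f(k)\ge2k$. By (3)–(5) and Jensen's inequality,
$$D_n\ge-p\ln(1-K)+af(K)\ge nK,$$
which is the claim.

For equality, let $T_{jl}=x\ge0$ when $j\equiv l\pmod{n-a}$, and $T_{jl}=0$ otherwise. Then $K=x/(1+x)$ and $\det(I+T)=(1+x)^p(1+2x)^a$. ∎

Let $J_m$ be the matrix of ones of size $m$, and let $H_m=I-J_m/m$.

**Lemma 2.** *Let $T^c=H_nTH_n$, $\ell=\ln\det(I+T^c)$, $\kappa=n[T^c(I+T^c)^{-1}]_{ii}$ and $m_i=\min(a+1,p)$. With $\|\cdot\|$ the operator norm,*
$$e^{\kappa-\ell}\le\min\left\{\frac n{m_i},\ 30\,(1+\|T^c\|)\right\}.$$

*Proof of Lemma 2.* We apply (2)–(5) to the Toeplitz matrix $T+wJ_n$ and let $w\to\infty$. Put $T_m^c=H_mT_mH_m$ and $\ell_m=\ln\det(I+T_m^c)$. Block inversion along the constant vector and its orthogonal complement gives
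$$D_m-\ln w\to\ln m+\ell_m,\qquad (T_m+wJ_m)(I+T_m+wJ_m)^{-1}\to \frac{J_m}m+T_m^c(I+T_m^c)^{-1}.\tag{6}$$
In particular, $K\to K^*=(\kappa+1)/n$.

The signal is now $U_j=U_j^0+\sqrt w\,Z$, with $U^0\sim N(0,T)$ independent of $Z$. Conditioning on $U^0$ in addition to $Y_{\mathcal M}$ shows that $C\succeq\frac{w}{1+pw}J_a$. Thus $\max_jc_j\ge aw/(1+pw)$ when $a\ge1$.

The function $\psi(x)=\ln(1+2x)-2x/(1+x)$ vanishes at zero and is increasing on $[0,\infty)$. So (4) and (5) give
$$D_n-D_p\ge2aK+\psi\Big(\frac{aw}{1+pw}\Big),$$
which is also true for $a=0$. Adding (3) and passing to the limit, for $1\le m\le p$,
$$\ell\ge\ell_m+(n-m)K^*+\ln(m/n)+\psi(a/p).\tag{7}$$
Since $1+2a/p=n/p$, we have $\psi(a/p)\ge\max\{0,\ln(n/p)-2\}$.

First take $m=m_i$. Because $m\le a+1$, (2) applies with $\mathcal I=\{1,\dots,m\}$ and every $j\in\mathcal I$. Summing over $j$ and using (6),
$$mK^*\le1+\operatorname{tr}\{T_m^c(I+T_m^c)^{-1}\}\le1+\ell_m .$$
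Substitution in (7) yields $e^{\kappa-\ell}\le\min\{n/m_i,\ e^2p/m_i\}$. This proves the first bound. It also proves the second when $a+1\ge n/4$, since then $p/m_i\le4$ and $4e^2<30$.

If $a+1<n/4$, take $m=\lceil n/4\rceil$, so that $2m\le p$. By (3) and (6),
$$mK^*\le\ln2+\ell_{2m}-\ell_m.$$
The zero-sum vectors supported on $\{1,\dots,2m\}$ split orthogonally into the zero-sum vectors on each half and one contrast between the halves. Fischer's determinant inequality, applied to $I+T$ compressed to this space, gives
$$\ell_{2m}\le2\ell_m+\ln(1+\|T^c\|).$$
Hence $mK^*\le\ell_m+\ln\{2(1+\|T^c\|)\}$, and (7) gives $e^{\kappa-\ell}\le8(1+\|T^c\|)$. ∎

**Lemma 3.** *Let $\xi\sim N(0,\Omega)$ in $\mathbb R^n$ and $Q=\|\xi\|^2/n$. For real $\lambda$, set*
$$F=\frac{\lambda^2}n\Omega,\qquad \ell(\lambda)=\ln\det(I+F),\qquad\kappa(\lambda)=n[F(I+F)^{-1}]_{ii}.$$
*For every measurable $f\ge0$,*
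$$E\big[e^{-\lambda^2Q/2}f(\lambda\xi_i)\big]=e^{-\ell(\lambda)/2}\,Ef\big(\sqrt{\kappa(\lambda)}\,Z\big).\tag{8}$$
*If $e^{\kappa(\lambda)-\ell(\lambda)}\le A$ for all $\lambda$, then $P(|\xi_i|>t\sqrt Q)\le\sqrt A\,t\,e^{-(t^2-1)/2}$ for $t\ge1$.*

*Proof of Lemma 3.* Diagonalizing $\Omega$ shows that weighting the law of $\xi$ by $e^{-\lambda^2Q/2}$ produces $e^{-\ell(\lambda)/2}$ times the law $N(0,\Omega(I+F)^{-1})$. This is (8).

Let $\Pi$ be the orthogonal projection onto the range of $\Omega$. By Cauchy–Schwarz, $\xi_i^2\le n\Pi_{ii}Q$ almost surely, so the tail probability is zero unless $n\Pi_{ii}>t^2$. As $\lambda$ runs from $0$ to $\infty$, $\kappa(\lambda)$ increases continuously from $0$ to $n\Pi_{ii}$. We may therefore choose $\lambda$ with $\kappa(\lambda)=t^2-1$. By (8),
$$P(\xi_i^2>t^2Q)\le E\exp\left\{\frac{\lambda^2}2\Big(\frac{\xi_i^2}{t^2}-Q\Big)\right\}=\frac{e^{-\ell(\lambda)/2}}{\sqrt{1-\kappa(\lambda)/t^2}}\le\sqrt A\,t\,e^{-(t^2-1)/2}.\qquad∎$$

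*Proof of Theorem 1.* Take $\xi=\varepsilon$ in Lemma 3. Lemma 1 with $T=\lambda^2\Sigma/n$ gives $\kappa(\lambda)\le\ell(\lambda)$. By (8) with $f(x)=e^x$, the expectation in the theorem equals $e^{(\kappa(\lambda)-\ell(\lambda))/2}\le1$. The tail bound is the case $A=1$. ∎

*Proof of Theorem 2.* Take $\xi=R$, whose covariance is $H_n\Sigma H_n$. By Lemma 2, Lemma 3 applies to coordinate $i$ with $A=n/m_i$. Each value of $m_i$ is taken by at most four indices, so the $j$th smallest of $m_1,\dots,m_n$ is at least $j/4$. Therefore
$$\sum_i\sqrt{n/m_i}\le2\sqrt n\sum_{j\le n}j^{-1/2}\le4n.$$
A union bound and $4\sqrt e<7$ finish the proof. ∎

*Proof of Theorem 3.* If $H_n\Sigma H_n=0$, then $R=0$ and there is nothing to prove. Otherwise, we construct a nonrandom scale $\sigma$ that is likely to lie below $\min(s_n,\tau)$ and above $\max_i|R_i|/t$.

Put $A=30(1+\omega)$ and $B=1+\omega^2/16$, with $\omega>0$ large enough that $A\le B$. Choose $\lambda>0$ so that the eigenvalues $x_j$ of $T^c=\lambda^2H_n\Sigma H_n/n$ satisfy $\sum_jx_j^2=\omega^2$. Define
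$$\ell=\sum_j\ln(1+x_j),\qquad\sigma^2=(\ell+\ln A)/\lambda^2 .$$
Since $\|T^c\|\le\omega$, Lemma 2 gives $\kappa\le\lambda^2\sigma^2$ at every index $i$.

For $x\ge0$, expanding both sides shows that $(1+x/4)^4\ge(1+x)(1+x^2/16)$. Hence
$$\lambda^2\tau^2=\sum_jx_j\ \ge\ 4\sum_j\ln(1+x_j/4)\ \ge\ \ell+\ln B.\tag{9}$$
In particular, $\sigma\le\tau$.

Next, $s_n^2\ge\|H_n\mu+R\|^2/n$, and $Ee^{-(\nu+\sqrt xZ)^2/8}\le(1+x/4)^{-1/2}$ for every real $\nu$. Working in an eigenbasis of $T^c$, Markov's inequality and (9) give, for every $\mu$,
$$P(s_n<\sigma)\le e^{\lambda^2\sigma^2/8}\prod_j(1+x_j/4)^{-1/2}\le(A/B)^{1/8}.$$

The variable $\lambda^2S^2$ has mean $\sum_jx_j\le\ell+\omega^2/2$ and variance $2\omega^2$. By Chebyshev's inequality, $P(\lambda^2S^2>\ell+\omega^2)\le8/\omega^2$. On the complementary event, (8) gives
$$P\big(|R_i|>t\sigma,\ \lambda^2S^2\le\ell+\omega^2\big)\le e^{\omega^2/2}P\big(\sqrt\kappa\,|Z|>t\lambda\sigma\big)\le2e^{\omega^2/2}\bar\Phi(t)$$
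for $t>0$. Combining these bounds,
$$P\Big(\max_i|R_i|>t\min(s_n,\tau)\Big)\le(A/B)^{1/8}+\frac8{\omega^2}+2e^{\omega^2/2}\,n\bar\Phi(t).$$
Choose $\omega$ so that the first two terms total at most $\eta/2$. Then choose $\gamma\in(0,1)$ with $2e^{\omega^2/2}\gamma\le\eta/2$. The condition $n\bar\Phi(t)\le\gamma$ forces $t>0$, so the theorem follows. ∎

*Proof of Theorem 4.* Write $b=b_n$. By Mills' ratio, $n\bar\Phi(b+y/b)\to e^{-y}$ locally uniformly in $y$.

(a) Fix $\eta\in(0,1-\alpha)$, let $z$ solve $2\bar\Phi(z)=\alpha+\eta$, and take $\gamma$ from Theorem 3. Choose $y>0$ so that
$$e^{-y}<\gamma,\qquad(\alpha+\eta)\{1-\exp(-e^y)\}>\alpha.$$
The events $\{|Z_0|\ge z\}$ and $\{\max_{1\le i\le n}\operatorname{sign}(Z_0)Z_i\ge b-y/b\}$ are independent. For large $n$, their intersection has probability greater than $\alpha$. Consequently,
$$c_\alpha(\rho)\ge z\sqrt\rho+b\sqrt{1-\rho}-y/b\qquad\text{for all }\rho\in[0,1].\tag{10}$$

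Since the variances equal one, $\bar\varepsilon\sim N(0,1-\tau^2)$. Put $h=\min(s_n,\tau)$ and $g=\sqrt{1-\widehat\rho}=\min(s_n,1)$, so that $h\le g\le1$. Apply Theorem 3 with $t=b+y/b$. For large $n$, with probability at least $1-\alpha-2\eta$,
$$\max_i|\varepsilon_i|\le|\bar\varepsilon|+\max_i|R_i|\le z\sqrt{1-h^2}+bh+y/b .$$
Furthermore,
$$z\sqrt{1-h^2}-z\sqrt{1-g^2}\le z\sqrt{2(g-h)}\le b(g-h)+\frac{z^2}{2b}.$$
On the same event, (10) therefore gives
$$\max_i|\varepsilon_i|\le c_\alpha(\widehat\rho)+\frac{2y+z^2/2}{b}.$$
The last term is eventually below $\delta_n$. None of the conditions on $n$ involves $\mu$ or $\Sigma$, and $\eta$ is arbitrary.

(b) Fix $v\ge w\ge0$, and let $\zeta_1,\zeta_2$ be further independent standard normal variables. For large $n$, set
$$X_i=\sqrt{1-\frac{v+w}{b^2}}\;Z_i+\frac{\sqrt v\,\zeta_1+(-1)^i\sqrt w\,\zeta_2}{b}.$$
The variances equal one, and the correlation at lag $k\ge1$ is $\{v+(-1)^kw\}/b^2\ge0$.

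Given $(\zeta_1,\zeta_2)$, the coordinates are independent. A coordinate with conditional mean $u/b$ exceeds $b+y/b$ in absolute value with probability asymptotic to $2n^{-1}e^{-y-(v+w)/2}\cosh u$. Summing over even and odd indices,
$$P\Big(\max_i|X_i|\le b+y/b\ \Big|\ \zeta_1,\zeta_2\Big)\to\exp(-2e^{-y}W_{v,w}),\tag{11}$$
where
$$W_{v,w}=e^{-(v+w)/2}\cosh(\sqrt v\,\zeta_1)\cosh(\sqrt w\,\zeta_2).$$
The same limit holds if $v$ is replaced by a nonnegative sequence $v_n\to v$.

Let $\Lambda(v)$ be the unique solution of $E\exp(-\Lambda W_{v,0})=1-\alpha$. The case $w=0$ is equicorrelated, so (11) and convergence of quantiles give
$$b\{c_\alpha(v_n/b^2)-b\}\to\ln\{2/\Lambda(v)\}\qquad\text{whenever }v_n\to v.\tag{12}$$
For general $w$, conditionally on $(\zeta_1,\zeta_2)$,
$$s_n^2=1-\frac{v+w-w\zeta_2^2}{b^2}+O_P(n^{-1/2}).$$
Thus $b^2\widehat\rho\to\widehat v=(v+w-w\zeta_2^2)_+$ in conditional probability. Since $b\delta_n\to0$, (11), (12) and dominated convergence show that the probability of no rejection tends to
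$$\pi(v,w)=E\exp\{-\Lambda(\widehat v)W_{v,w}\}.$$

It remains to find $v,w$ with $\pi(v,w)<1-\alpha$. The variable $W_{v,w}$ has mean one and variance $\cosh v\cosh w-1$. Also $E|W_{v,w}-1|^3=O(v^3)$ as $v\to0$ with $w\le v$, because $\cosh x-1\le x^2\cosh x$. Taylor's theorem gives, uniformly for bounded $\Lambda\ge0$,
$$Ee^{-\Lambda W_{v,w}}=e^{-\Lambda}\Big\{1+\frac{\Lambda^2}4(v^2+w^2)\Big\}+O(v^3).$$
Put $L=-\ln(1-\alpha)$. Taking $w=0$ shows that $\Lambda(v)=L+L^2v^2/4+O(v^3)$. Since $0\le\widehat v\le2v$, it follows that
$$\pi(v,w)=(1-\alpha)\Big\{1+\frac{L^2}4\big(v^2+w^2-E\widehat v^{\,2}\big)\Big\}+O(v^3).$$
With $v=rw$,
$$v^2+w^2-E\widehat v^{\,2}=w^2\big\{E(\zeta_2^2-r-1)_+^2-1\big\}.$$
Fix $r\ge1$ large enough that the expression in braces is negative. Then $\pi(rw,w)<1-\alpha$ for all sufficiently small $w>0$. ∎

*Proof of Theorem 5.* We use the following result of Bakirov and Székely (2006), also stated as Theorem 1 of Ibragimov and Müller (2010). For two or more independent centered normal variables with arbitrary variances, not all zero, the two-sided one-sample $t$-test of nominal level at most $2\bar\Phi(\sqrt3)=0.083\ldots$ rejects with probability at most its nominal level.

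We may assume $H_n\Sigma H_n\ne0$. Fix $i$, and decompose the space of zero-sum vectors into eigenspaces of $H_n\Sigma H_n$. The projection $\Pi$ onto an eigenspace of dimension $d$ commutes with the group, so by transitivity its diagonal entries all equal $d/n$.

With $e_i$ the $i$th coordinate vector, $\sqrt n\,\Pi e_i$ therefore has length $\sqrt d$. The eigenspace thus has an orthonormal basis whose sum is $\sqrt n\,\Pi e_i$, and each vector of this basis has $i$th coordinate $1/\sqrt n$.

The coefficients $U_1,\dots,U_{n-1}$ of $R$ in the union of these bases are independent centered normal variables, and
$$X_i-\bar X=\frac1{\sqrt n}\sum_kU_k,\qquad(n-1)s_n^2=\sum_kU_k^2 .$$
So $|X_i-\bar X|$ exceeds the stated threshold exactly when
$$\frac{(\sum_kU_k)^2}{\sum_kU_k^2}>\frac{(n-1)q^2}{n-2+q^2}.$$
This is the event that the $t$-statistic of $U_1,\dots,U_{n-1}$ exceeds $q$ in absolute value. Its probability is at most $\alpha/n$, and a union bound over $i$ completes the proof. ∎

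## Appendix B: Critical value table

| | $n=100$ | $n=1000$ | $n=10^6$ |
|---|---|---|---|
| Normal Bonferroni value $\bar\Phi^{-1}(\alpha/(2n))$ | 3.48 | 4.06 | 5.45 |
| Solution $t>1$ of $7nte^{-t^2/2}=\alpha$, rounded up | 4.72 | 5.20 | 6.43 |

Table 1: Critical values at $\alpha=0.05$. The first row multiplies a known standard deviation. By Theorem 2, the second row times $s_n$ bounds $\max_i|X_i-\bar X|$ with probability at least $0.95$ under every stationary normal law with constant mean.
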